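\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\LARGE Robust Minimal Controllability with Repeated Eigenvalues:\\ Optimal Approximation for a Fixed Number of Failures, Unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust minimal controllability problem asks for a sparsest input matrix that keeps an $n$-dimensional linear system controllable when any $s$ inputs fail. When the dynamics matrix has distinct eigenvalues and a left eigenbasis is given, the problem is known to be NP-complete and approximable within $O(\log n)$. We treat arbitrary rational matrices, with no eigenbasis given. For every fixed $s\ge1$, a deterministic polynomial-time algorithm achieves the ratio $\frac12\ln n+O(\log\log n)$, and the constant $\frac12$ is optimal unless $\mathrm P=\mathrm{NP}$. More generally, for fixed $s\ge0$ and largest geometric multiplicity $g=\lfloor n^\gamma\rfloor$, with $\gamma\in[0,1)$ a fixed rational, the optimal constant in the same sense is $\min\{1-\gamma,(1+(s-1)\gamma)/(s+1)\}$. When $s$ is part of the input, the algorithm runs in time polynomial in $s$ and the size of the matrix and has ratio $O(\log n+\min\{g,s\})$, while the decision problem is $\Sigma_2^p$-complete.
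\end{abstract}

\section{Introduction}

Actuators are expensive, and they can break or be attacked. A designer therefore wants to install few of them, but enough for the system to remain controllable after some are lost. Pequito, Ramos, Kar, Aguiar and Ramos~\cite{source} formalized this as the \emph{robust minimal controllability problem} (rMCP). They assumed that the dynamics matrix is simple, i.e., has distinct eigenvalues, and that a left eigenbasis is available. The rMCP then becomes a set multi-covering problem with one constraint per eigenvalue. From this they derived NP-completeness and an $O(\log n)$-approximation.

Networks with symmetries or identical subsystems often have repeated eigenvalues. A single eigenspace can then impose exponentially many constraints, which the supports of an eigenbasis do not describe. This leads to the following question.

$\mathcal Q$: \textit{How close to the sparsest robust input matrix can one get in polynomial time, when the spectrum is unrestricted?}

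For each fixed number $s$ of failures we answer $\mathcal Q$ up to a factor $1+o(1)$, assuming $\mathrm P\ne\mathrm{NP}$. For simple matrices the best ratio is $\ln n/(s+1)$, so each additional failure makes the problem easier to approximate. For general matrices only the first failure has this effect: the best ratio is $\ln n$ for $s=0$ and $\frac12\ln n$ for every fixed $s\ge1$.

\textbf{Related Work:} Olshevsky~\cite{olshevsky} proved that, without failures, the best ratio has order $\log n$ unless $\mathrm P=\mathrm{NP}$. His greedy selection of state variables works for any matrix. Installing each selected actuator $s+1$ times thus gives the ratio $O((s+1)\log n)$ for the rMCP, which is the best earlier guarantee for general matrices that we know of. The recent survey~\cite{survey} describes the rMCP through the multi-covering reduction of~\cite{source}.

The closest work on failures with repeated eigenvalues is by Ballotta and Joseph~\cite{bj}. They select columns of a given input matrix, each at most once. They obtain an integer program, of polynomial size when the geometric multiplicities are bounded, and reduce it to multi-covering under a full spark assumption. Zhang and Zhou~\cite{zz} allow repeated eigenvalues but no failures. Zhang, Xia and Liu~\cite{zxl} study the complexity of evaluating the robustness of a given design. Wang and Dong~\cite{wd} treat failures for structural controllability.

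For simple matrices the rMCP is an explicit covering integer program. Chen, Harris and Srinivasan~\cite{chs} give a randomized algorithm for such programs, with leading term $\ln n/(s+1)$ in our setting, and show that the leading term of their bound is optimal. The simple case of our threshold is therefore essentially theirs, and their lower-order terms are better than ours. For matroids and submodular functions, the approximation algorithms of~\cite{asz,nt} enumerate the failure patterns, and their ratios grow at least in proportion to $s\log n$. Bentert et al.~\cite{bentert} give exact parameterized algorithms for a single matroid.

Several of our tools are borrowed. The greedy scheme follows the analysis of submodular cover~\cite{wolsey}. Assigning an actuator to the first layer in which it is useful is modeled on sparse connectivity certificates~\cite{ni}. Lemma~\ref{lem:singleton} is the monotonicity of generalized Hamming weights~\cite{wei}. In the reductions we prescribe left eigenvectors as in~\cite{olshevsky}, use a variant of universal sets~\cite{nss}, and encode subset sums by polynomials as in~\cite{khachiyan}. The new ingredients are the potential function of Lemma~\ref{lem:progress} and the reduction that matches it. \hfill$\circ$

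\textbf{Main Contributions:} For rational dynamics matrices with largest geometric multiplicity $g$, (\emph{i}) we give a deterministic algorithm that needs no eigenbasis, enumerates no failure patterns, and has ratio $\frac12\ln n+O(s\log\log n)$ for $s\ge1$, as well as $O(\log n+\min\{g,s\})$; (\emph{ii}) for fixed $s$, we show that its leading constant is optimal unless $\mathrm P=\mathrm{NP}$, both over all matrices and for $g=\lfloor n^\gamma\rfloor$ with any rational $\gamma\in[0,1)$; (\emph{iii}) for $s$ in the input, we prove that the decision problem is $\Sigma_2^p$-complete; and (\emph{iv}) for $s$ in the input, we deduce from a recent preprint of Hair and Sahai~\cite{hs} that $\min\{g,s\}$ cannot be replaced by a smaller power unless $\mathrm P=\mathrm{NP}$. \hfill$\circ$

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} collects the results that we quote. Section~\ref{sec:main} contains our results and Section~\ref{sec:examples} illustrates them. Section~\ref{sec:conclusions} lists open questions. The proofs are in the Appendix.

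\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. The $i$-th unit vector is $e_i$, and $\|\cdot\|_0$ counts non-zero entries. For $y\in\mathbb N^n$ and $S\subseteq[n]$, let $y(S)=\sum_{i\in S}y_i$ and $|y|=y([n])$. The support of a vector is $\supp v=\{i:v_i\neq0\}$. For a subspace $W\subseteq\mathbb C^n$, let $\supp W=\bigcup_{v\in W}\supp v$ and $W[S]=\{v\in W:v_i=0\text{ for all }i\in S\}$. We abbreviate $W[\{i\}]$ to $W[i]$. Note that $\dim W[i]=\dim W-1$ if $i\in\supp W$, and $W[i]=W$ otherwise.

\section{Problem Statement}\label{sec:problem}

Consider the system
\[
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n .
\]
We call $B$ \emph{$s$-robust} if $(A,B')$ is controllable for every $B'$ obtained from $B$ by deleting at most $s$ columns. The rMCP of~\cite{source} is the following.

\vspace{0.2cm}
\noindent$\mathcal P$: Given $A\in\mathbb Q^{n\times n}$ and $s\in\mathbb N$, find a matrix attaining
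\[
\opt_s(A)=\min\big\{\|B\|_0:\ B\in\mathbb R^{n\times(s+1)n}\text{ is $s$-robust}\big\}.
\]

The decision version asks whether $\opt_s(A)$ is at most a given integer. The entries of $A$ are written in binary. Since $B$ has $(s+1)n$ columns, $s$ is written in unary. An algorithm has \emph{ratio} $\rho$ if it returns an $s$-robust $B$ with $\|B\|_0\le\rho\opt_s(A)$. As in~\cite{source}, several inputs may act on the same state variable.

\section{Preliminaries and Terminology}\label{sec:prelim}

For an eigenvalue $\lambda$ of $A$, let $V_\lambda=\{v\in\mathbb C^n:v^\intercal A=\lambda v^\intercal\}$ be its left eigenspace. Put $g_\lambda=\dim V_\lambda$ and $g=\max_\lambda g_\lambda$. Sums over $\lambda$ range over the distinct eigenvalues, so $\sum_\lambda g_\lambda\le n$.

\begin{proposition}[Popov--Belevitch--Hautus test~\cite{hespanha}]\label{prop:pbh}
The pair $(A,B)$ is controllable if and only if $v^\intercal B\ne0$ for every $\lambda$ and every non-zero $v\in V_\lambda$.\hfill$\diamond$
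\end{proposition}

We reduce from three problems. The first is set cover, in which one seeks the fewest members of a given family of sets whose union is the universe. The size of an instance bounds both its number of elements and its number of sets.

\begin{proposition}[{\cite[Corollary~1.5]{ds}}, building on~\cite{moshkovitz}]\label{prop:sc}
For every constant $0<\alpha<1$, it is NP-hard to approximate set cover within $\alpha\ln m$, where $m$ is the size of the instance.\hfill$\diamond$
\end{proposition}

The class $\Sigma_2^p$ consists of the problems of the form $\exists x\,\forall x'\,R$, where $x,x'$ have polynomial length and $R$ is decidable in polynomial time. A $\Sigma_2^p$-complete problem is not in NP unless $\mathrm{NP}=\mathrm{coNP}$.

\begin{proposition}[Generalized subset sum~\cite{berman,su}]\label{prop:gss}
Given integers $w_1,\dots,w_k,t$ and $0\le a\le k$, it is $\Sigma_2^p$-complete to decide whether there are $x_1,\dots,x_a\in\{0,1\}$ such that $\sum_{j=1}^kw_jx_j\ne t$ for all $x_{a+1},\dots,x_k\in\{0,1\}$.\hfill$\diamond$
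\end{proposition}

The last result comes from a recent preprint and is used only in Theorem~\ref{thm:large}. For a subspace $U$, let $d(U)=\min\{\|v\|_0:0\ne v\in U\}$, with $d(\{0\})=\infty$.

\begin{proposition}[{\cite[Theorem~1.6]{hs}}, for the field $\mathbb C$]\label{prop:hs}
Fix $0<\eta<1$. Given an integer matrix with kernel $U\subseteq\mathbb C^N$ and a positive integer $R$, it is NP-hard to distinguish $d(U)\le R$ from $d(U)>N^{1-\eta}R$.\hfill$\diamond$
\end{proposition}

\section{Robust Minimal Controllability for Arbitrary Spectra}\label{sec:main}

Section~\ref{sec:char} restates the rMCP in terms of subspaces, and Section~\ref{sec:complexity} determines its exact complexity. The algorithm is in Section~\ref{sec:approx} (Theorem~\ref{thm:alg}) and the matching lower bound is in Section~\ref{sec:limits} (Theorem~\ref{thm:hard}). Together they give the main result, Theorem~\ref{thm:main}. Section~\ref{sec:numerical} explains why no eigenvectors have to be computed.

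\subsection{A Characterization of the rMCP Solution}\label{sec:char}

\begin{definition}
Given $s$, a vector $y\in\mathbb N^n$ \emph{protects} a subspace $V\subseteq\mathbb C^n$ if $y(\supp v)\ge s+1$ for every non-zero $v\in V$.\hfill$\diamond$
\end{definition}

For $y\in\{0,\dots,s+1\}^n$, let $B(y)\in\mathbb R^{n\times(s+1)n}$ have $y_i$ columns equal to $e_i$ for each $i$, and zero columns otherwise. Its inputs are \emph{dedicated}: each acts on a single state variable. The next lemma is the multi-covering characterization of~\cite{source}, with whole eigenspaces in place of an eigenbasis.

\begin{lemma}\label{lem:char}
If $B$ is $s$-robust and $y_i$ is the number of non-zero entries in its $i$-th row, then $y$ protects every $V_\lambda$. If $y\in\{0,\dots,s+1\}^n$ protects every $V_\lambda$, then $B(y)$ is $s$-robust. Hence $\opt_s(A)$ is the least $|y|$ over all $y\in\mathbb N^n$ that protect every $V_\lambda$.\hfill$\diamond$
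\end{lemma}

The following is the only property of optimal solutions that the analysis of the algorithm uses.

\begin{lemma}\label{lem:singleton}
If $y$ protects $V$, then $y(\supp W)\ge\dim W+s$ for every non-zero subspace $W\subseteq V$. In particular, $\opt_s(A)\ge g+s$.\hfill$\diamond$
\end{lemma}

\subsection{Computational Complexity}\label{sec:complexity}

Any family of rational subspaces can be encoded in a dynamics matrix. The dimension of the matrix matters here, because it determines the constant in front of $\ln n$ in our lower bounds.

\begin{lemma}\label{lem:real}
Let $U_1,\dots,U_q\subseteq\mathbb C^N$ be subspaces of dimensions $k_1,\dots,k_q\ge1$, given by rational bases, and let $n\ge1+N+\sum_jk_j$. In time polynomial in $n$ and the input size, one can construct a diagonalizable $A\in\mathbb Q^{n\times n}$ with the following properties.
\begin{enumerate}
\item[(i)] It has $q$ eigenvalues of multiplicities $k_1,\dots,k_q$, and its other eigenvalues are simple.
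\item[(ii)] For every $s$, $\ \opt_s(A)=s+1+\min\{|z|:z\in\mathbb N^N\text{ protects every }U_j\}$.
\item[(iii)] From any $s$-robust $B$ one can compute, in polynomial time, a vector $z$ that protects every $U_j$ and has $|z|\le\|B\|_0-(s+1)$.\hfill$\diamond$
\end{enumerate}
\end{lemma}

A first consequence is that the NP-completeness theorem of~\cite{source} does not extend to repeated eigenvalues, unless $\mathrm{NP}=\mathrm{coNP}$.

\begin{theorem}\label{thm:sigma}
When $s$ is part of the input, the decision version of the rMCP is $\Sigma_2^p$-complete. This holds even for diagonalizable matrices with only two repeated eigenvalues.\hfill$\diamond$
\end{theorem}

\subsection{Polynomial Approximations to the Solution of the rMCP}\label{sec:approx}

The algorithm builds a certificate of robustness along with the solution. For each eigenvalue $\lambda$ it keeps $s+1$ subspaces $W_{\lambda,0},\dots,W_{\lambda,s}$, called \emph{layers}, all initially equal to $V_\lambda$. A layer consists of the vectors of $V_\lambda$ that are missed by all actuators assigned to that layer. An actuator is added at state variable $i$ by the following operation.

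\vspace{0.2cm}
\noindent\textsc{Insert}$(i)$: Increase $y_i$ by one. For each $\lambda$ such that $i\in\supp W_{\lambda,l}$ for some $l$, take the least such $l$ and replace $W_{\lambda,l}$ by $W_{\lambda,l}[i]$.
\vspace{0.2cm}

The same actuator may serve different layers for different eigenvalues. For integers $1\le p\le s+1$ and $b\ge2$, progress is measured by the potential
\begin{equation}\label{eq:potential}
\Psi=\sum_\lambda D_\lambda^{\,p},\qquad D_\lambda=\sum_{l=0}^sb^{\,s-l}\dim W_{\lambda,l}.
\end{equation}

\begin{algorithm}
\small
\textbf{Input:} $A$, $s$, and integers $1\le p\le s+1$ and $b\ge2$.

\textbf{Output:} An $s$-robust matrix with dedicated inputs.
\begin{algorithmic}[1]
\STATE set $y=0$, and $W_{\lambda,l}=V_\lambda$ for all $\lambda$ and $l=0,\dots,s$
\WHILE{$\Psi>0$}
\STATE perform \textsc{Insert}$(i)$ for an $i\in[n]$ that decreases $\Psi$ the most
\ENDWHILE
\STATE return $B(y)$
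\end{algorithmic}
\caption{Layered greedy algorithm for the rMCP}\label{alg}
\end{algorithm}

The weights $b^{s-l}$ ensure that little is lost by using an actuator in only one layer. The next lemma shows that the redundancy of a robust solution pays in full for raising $D_\lambda$ to any power $p\le s+1$.

\begin{lemma}\label{lem:progress}
Let $y^*$ protect every $V_\lambda$. At any stage of Algorithm~\ref{alg}, let $G_i$ be the decrease of $\Psi$ that \textsc{Insert}$(i)$ would cause. Then
\[
\sum_{i=1}^ny_i^*G_i\ge\kappa\Psi,\qquad\text{where}\quad\kappa=p\Big(1-\frac1b\Big)\frac{g+s}{g+p-1}.
\]
\hfill$\diamond$
\end{lemma}

\begin{theorem}\label{thm:alg}
For every $A\in\mathbb Q^{n\times n}$ and $s\in\mathbb N$, Algorithm~\ref{alg} returns an $s$-robust matrix, in time polynomial in $s$, $\log b$ and the size of $A$. Its ratio is at most
\begin{equation}\label{eq:ratio}
\frac b{b-1}\cdot\frac{g+p-1}{g+s}\,\big(L_p+s\ln b+2\big),\qquad L_p=\frac{\ln n+(p-2)\ln g}{p}.
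\end{equation}
\hfill$\diamond$
\end{theorem}

\begin{corollary}\label{cor:alg}
Run Algorithm~\ref{alg} for $p\in\{1,s+1\}$ and $b\in\{2,\dots,n+1\}$, and keep the sparsest output. With $L=\min\{L_1,L_{s+1}\}$, this polynomial-time algorithm has ratio at most
\begin{equation}\label{eq:small}
L+s\ln\Big(2+\frac L{s+1}\Big)+2s+5,
\end{equation}
and $L\le\frac12\ln n$ whenever $s\ge1$. Its ratio is also at most
\begin{equation}\label{eq:large}
\frac{2g}{g+s}\ln n+2\min\{g,s\}+4 .
\end{equation}
\hfill$\diamond$
\end{corollary}

\begin{remark}
By~\eqref{eq:large}, the $O(\log n)$ guarantee of~\cite{source} holds whenever $g=O(\log n)$ or $s=O(\log n)$. By~\eqref{eq:small}, the ratio is at most $(\frac12+o(1))\ln n$ for all rational matrices whenever $1\le s=o(\log n)$.\hfill$\diamond$
\end{remark}

\subsection{Optimality of the Approximation}\label{sec:limits}

For $s\in\mathbb N$ and $0\le\gamma<1$, define
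\[
\theta_s(\gamma)=\min\Big\{1-\gamma,\ \frac{1+(s-1)\gamma}{s+1}\Big\}.
\]
If $g=\lfloor n^\gamma\rfloor$, then $L=\theta_s(\gamma)\ln n+O(1)$.

To match this bound, we take $C=g+s$ copies of a set cover instance. Each repeated eigenvalue picks one element from each copy and requires that at most $s$ of these elements be uncovered. The next lemma provides a small family of such picks that forces almost every copy to be covered completely. The two terms in its size give the two terms in $\theta_s$.

\begin{lemma}\label{lem:words}
Fix $s\in\mathbb N$ and a rational $\varepsilon\in(0,1)$, and let $r=s(s+1)/2$. Given integers $m\ge1$ and $C\ge(s+1)/\varepsilon$, one can construct, in time polynomial in $m$ and $C$, a family $\mathcal W\subseteq[m]^C$ of size
\[
O\big((m+m^{s+1}C^{-s})\log^rC\big)
\]
with the following property. For every $J\subseteq[C]$ with $|J|\ge\varepsilon C$ and every $a\in[m]^J$, some $w\in\mathcal W$ satisfies $w_c=a_c$ for at least $s+1$ indices $c\in J$.\hfill$\diamond$
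\end{lemma}

\begin{theorem}\label{thm:hard}
Fix $s\in\mathbb N$, a rational $\gamma\in[0,1)$ and $0<\alpha<\theta_s(\gamma)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $\alpha\ln n$, for all large $n$, on the diagonalizable rational matrices with $g=\lfloor n^\gamma\rfloor$.\hfill$\diamond$
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix the number $s$ of failures.
\begin{enumerate}
\item[(i)] If $s\ge1$, the rMCP for arbitrary rational matrices has a deterministic polynomial-time algorithm with ratio $\frac12\ln n+O(\log\log n)$.
\item[(ii)] If $s\ge0$ and $\gamma\in[0,1)$ is a fixed rational, the same algorithm has ratio $\theta_s(\gamma)\ln n+O(\log\log n)$ on the rational matrices with $g=\lfloor n^\gamma\rfloor$.
\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant in front of $\ln n$ in either case.\hfill$\diamond$
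\end{theorem}

When both $g$ and $s$ are large, the bound~\eqref{eq:large} is no longer logarithmic. Proposition~\ref{prop:hs} implies that this is unavoidable.

\begin{theorem}\label{thm:large}
Let $s$ be part of the input and fix $0<\varepsilon<\frac12$. Unless $\mathrm P=\mathrm{NP}$, the rMCP has no polynomial-time algorithm with ratio $O\big(n^{1/2-\varepsilon}+(g+s)^{1-\varepsilon}\big)$. In particular, it has none with ratio $O(\log n+\min\{g,s\}^{1-\varepsilon})$.\hfill$\diamond$
\end{theorem}

\subsection{Numerical and Computational Remarks}\label{sec:numerical}

The eigenvectors of a rational matrix may be irrational, and rounding them can change their supports, as discussed in~\cite{source}. Algorithm~\ref{alg} only needs the numbers $\dim V_\lambda[S]$, which can be found exactly in rational arithmetic. Let $E_S$ be the matrix with columns $e_i$, $i\in S$.

\begin{lemma}\label{lem:rational}
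Let $f$ be an irreducible factor over $\mathbb Q$, of degree $r$, of the characteristic polynomial of $A$. For every root $\lambda$ of $f$ and every $S\subseteq[n]$,
\[
\dim V_\lambda[S]=\frac1r\Big(n-\rank\big[\,f(A)\ \ E_S\ \ AE_S\ \cdots\ A^{r-1}E_S\,\big]\Big).
\]
\hfill$\diamond$
\end{lemma}

The factors $f$ are computable in polynomial time~\cite{lll}. Rationality of $A$ is needed only for the running time, and the ratio~\eqref{eq:ratio} holds for every real matrix.

\section{Illustrative Examples}\label{sec:examples}

\subsection{A Repeated Eigenvalue}

Let $A$ be the $3\times3$ matrix of ones and let $s=1$. The vectors $(1,0,-1)$, $(0,1,-1)$ and $(1,1,1)$ form a left eigenbasis. Two actuators on the third state variable cover each of their supports twice. The system is nevertheless uncontrollable, because the eigenvector $(1,-1,0)$ is missed. The correct constraints, from Lemma~\ref{lem:char}, are $y_i+y_j\ge2$ for all $i\ne j$. Thus $y=(1,1,1)$ is optimal, and it attains the bound $g+s=3$ of Lemma~\ref{lem:singleton}.

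With $p=b=2$, Algorithm~\ref{alg} may insert $1,2,3,1$, in which case $\Psi$ takes the values $45,17,4,1,0$. The first three actuators are already robust, but the algorithm needs a fourth to complete its certificate. In general it uses at least $g(s+1)$ actuators, whereas the lower bound is $g+s$. This gap is the origin of the term $\min\{g,s\}$ in~\eqref{eq:large}.

\subsection{The Approximation Thresholds}

The table lists some values of $\theta_s(\gamma)$.
\[
\begin{array}{c|cccc}
 &\gamma=0&\gamma=1/4&\gamma=1/2&\gamma=3/4\\\hline
s=0&1&3/4&1/2&1/4\\
s=1&1/2&1/2&1/2&1/4\\
s=2&1/3&5/12&1/2&1/4\\
s=3&1/4&3/8&1/2&1/4
\end{array}
\]
For $s\ge2$, the hardest matrices have multiplicity about $\sqrt n$. Smaller eigenspaces let the algorithm exploit redundancy through $p=s+1$. Larger ones make the optimum itself large, and then $p=1$ is the better choice.

\section{Conclusions and Further Research}\label{sec:conclusions}

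Assuming $\mathrm P\ne\mathrm{NP}$, we have determined the leading term of the best approximation ratio for the rMCP with rational data and a fixed number of failures. We have not determined the lower-order term. When $s$ is part of the input, the best ratio as a function of $n$ alone is left between $n^{1/2-\varepsilon}$ and $O(n)$. Finally, our algorithm may place several actuators on one state variable. It would be interesting to find the threshold when this is forbidden, as in the selection model of~\cite{bj}.

\appendix

\paragraph*{Proof of Lemma~\ref{lem:char}}
By Proposition~\ref{prop:pbh}, $B$ is $s$-robust if and only if $\|v^\intercal B\|_0\ge s+1$ for every left eigenvector $v$. A column that contributes to $\|v^\intercal B\|_0$ has a non-zero entry in a row indexed by $\supp v$. Hence $\|v^\intercal B\|_0\le y(\supp v)$, and equality holds for $B=B(y)$. This proves the first two claims. The third follows because replacing each $y_i$ by $\min\{y_i,s+1\}$ preserves protection.\hfill$\blacksquare$

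\paragraph*{Proof of Lemma~\ref{lem:singleton}}
We use induction on $\dim W$. For $\dim W=1$ the claim is the definition. If $\dim W\ge2$, choose $i\in\supp W$ with $y_i\ge1$, which exists because $y$ protects $V$. The subspace $W[i]$ has dimension $\dim W-1$, and its support lies in $\supp W\setminus\{i\}$. Therefore $y(\supp W)\ge1+(\dim W-1+s)$. Taking $W=V_\lambda$ with $g_\lambda=g$ and using Lemma~\ref{lem:char} gives $\opt_s(A)\ge g+s$.\hfill$\blacksquare$

\paragraph*{Proof of Lemma~\ref{lem:real}}
Let $k=\sum_jk_j$ and $N'=n-1-k\ge N$. Let $F_j$ be the matrix in reduced row echelon form whose rows are a basis of $U_j$, padded with $N'-N$ zero columns. Stack these matrices into $F\in\mathbb Q^{k\times N'}$ and set
\[
P=\begin{bmatrix}I_k&F&0\\0&I_{N'}&\mathbf 1\\0&0&1\end{bmatrix},\qquad A=P^{-1}\Lambda P .
\]
Here $\mathbf 1$ is a column of ones. The diagonal matrix $\Lambda$ has the entry $j$ in the $k_j$ rows that belong to $F_j$, and the entries $q+1,q+2,\dots$ in the remaining rows. This gives (i). Since $PA=\Lambda P$, the left eigenvectors of $A$ are of two kinds:
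\begin{itemize}
\item the vectors $(a,F_j^\intercal a,0)$, where $a\in\mathbb C^{k_j}\setminus\{0\}$ occupies the $j$-th block of the first $k$ coordinates;
\item the non-zero multiples of $(0,e_i,1)$, for $i\in[N']$, and of $(0,0,1)$.
\end{itemize}
If $z$ protects every $U_j$, then $(0,z,s+1)$, with $z$ padded by zeros, protects every eigenspace. By Lemma~\ref{lem:char}, this proves ``$\le$'' in (ii).

Now let $B$ be $s$-robust, and let $y$ count the non-zero entries in its rows. The eigenvector $(0,0,1)$ forces $y_n\ge s+1$. Start with the restriction $z$ of $y$ to the $N$ original coordinates of the middle block. Each of the first $k$ coordinates corresponds to a row of some $F_j$; add its $y$-value to $z$ at the pivot column of that row. Then $|z|\le|y|-(s+1)$.

The entry of $F_j^\intercal a$ at the pivot of row $l$ is $a_l$. So the value of every coordinate in the support of $a$ has been moved into the support of $F_j^\intercal a$, and for $a\ne0$,
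\[
z(\supp F_j^\intercal a)\ge y\big(\supp(a,F_j^\intercal a,0)\big)\ge s+1 .
\]
This proves (iii), and with it ``$\ge$'' in (ii).\hfill$\blacksquare$

\paragraph*{Proof of Theorem~\ref{thm:sigma}}
By Lemma~\ref{lem:char}, $\opt_s(A)\le K$ if and only if there is $y\in\{0,\dots,s+1\}^n$ with $|y|\le K$ such that every deletion of at most $s$ columns of $B(y)$ leaves a controllable pair. Controllability is a rational rank test, so the problem is in $\Sigma_2^p$.

For hardness, take an instance of the problem in Proposition~\ref{prop:gss}. After discarding zero weights and trivial instances, we may assume that all $w_j\ne0$ and $k\ge2$. Put $M=1+|t|+\sum_j|w_j|$ and
\[
X=\{3^jM+xw_j:\ j\in[k],\ x\in\{0,1\}\},\qquad\sigma=t+M\sum_{j=1}^k3^j .
\]
The set $X$ consists of $2k$ distinct integers, one pair for each $j$. Suppose that a subset of $X$ has sum $\sigma$ and contains $n_j\in\{0,1,2\}$ members of pair $j$. Then $M\,|\sum_j(n_j-1)3^j|<M$, so all $n_j=1$ by the uniqueness of ternary expansions. Hence the subsets with sum $\sigma$ have $k$ elements and correspond exactly to the binary solutions of $\sum_jw_jx_j=t$.

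Let $s=k-a$. Partition $X$ into $C=k+s$ classes: each pair $j\le a$ is one class, and each pair $j>a$ is split into two singletons. Let $c(\xi)\in[C]$ be the class of $\xi\in X$. Using complex polynomials in a variable $\zeta$, define
\begin{align*}
U_1&=\big\{(f(c(\xi)))_{\xi\in X}:\ \deg f<k\big\},\\
U_2&=\big\{(f(\xi))_{\xi\in X}:\ f\in\operatorname{span}\{1,\zeta,\dots,\zeta^{k-2},\zeta^k-\sigma\zeta^{k-1}\}\big\}.
\end{align*}
Both evaluation maps are injective, so both spaces have dimension $k$. They have rational bases of polynomial size. By Lemma~\ref{lem:singleton}, a vector $z$ that protects them has $|z|\ge C$. When $|z|=C$, protection means that the zero set of every non-zero vector has $z$-weight at most $k-1$.

Let $|z|=C$. For $U_1$, the condition says that any $k-1$ classes have total weight at most $k-1$. This holds if every class has weight one. Conversely, suppose that it holds and that some class has weight at least two. Then one of the $k-1$ heaviest classes has weight zero. All remaining classes then have weight zero too, so $|z|\le k-1$, a contradiction. Thus $z$ protects $U_1$ if and only if it is the indicator of a set $Z$ with exactly one element in each class. These sets correspond to the choices of $x_1,\dots,x_a$.

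A non-zero polynomial in the span defining $U_2$ has $k$ roots in $Z$ if and only if it is a scalar multiple of $\prod_{\xi\in Y}(\zeta-\xi)$ for a $k$-subset $Y\subseteq Z$. Such a product lies in the span if and only if $\sum_{\xi\in Y}\xi=\sigma$. So $z$ protects $U_2$ if and only if no choice of $x_{a+1},\dots,x_k$ gives $\sum_jw_jx_j=t$.

Apply Lemma~\ref{lem:real} to $U_1,U_2$ with $n=4k+1$. The given instance is positive if and only if $\opt_s(A)\le C+s+1$.\hfill$\blacksquare$

\paragraph*{Proof of Lemma~\ref{lem:progress}}
Fix $\lambda$ with $D_\lambda>0$ and omit it from the notation. Let $\Delta_i$ be the decrease of $D$ under \textsc{Insert}$(i)$. It suffices to prove
\begin{equation}\label{eq:one}
\sum_iy_i^*\big(D^p-(D-\Delta_i)^p\big)\ge\kappa D^p,
\end{equation}
since the lemma follows by summing over $\lambda$.

Let $\delta_l=\dim W_l$ and $\mathcal L=\{l:\delta_l\ge1\}$, and put $h=\max_{l\in\mathcal L}b^{s-l}$. Then $0\le\Delta_i\le h\le D$. If $i$ lies in the support of some layer, then $\Delta_i=b^{s-l}$ for the least such $l$. Summing a geometric series therefore gives, for every $i$,
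\[
\Delta_i\ge\Big(1-\frac1b\Big)\sum_{l:\ i\in\supp W_l}b^{s-l}.
\]
Put $\mu=(g+s)/(g+p-1)$. Since $s\ge p-1$, the quotient $(\delta+s)/(\delta+p-1)$ is non-increasing in $\delta\ge1$. So $\delta_l+s\ge\mu(\delta_l+p-1)$ for $l\in\mathcal L$. By Lemma~\ref{lem:singleton},
\begin{align}
\sum_iy_i^*\Delta_i
&\ge\Big(1-\frac1b\Big)\sum_{l\in\mathcal L}b^{s-l}\,y^*(\supp W_l)
\ge\Big(1-\frac1b\Big)\sum_{l\in\mathcal L}b^{s-l}(\delta_l+s)\notag\\
&\ge\Big(1-\frac1b\Big)\mu\,\big(D+(p-1)h\big).\label{eq:linear}
\end{align}

The function $\Delta\mapsto D^p-(D-\Delta)^p$ is concave on $[0,h]$ and vanishes at $0$. Hence
\begin{equation}\label{eq:chord}
D^p-(D-\Delta_i)^p\ge\frac{\Delta_i}h\big(D^p-(D-h)^p\big).
\end{equation}
The inequality of arithmetic and geometric means gives $(D+(p-1)h)(D-h)^{p-1}\le D^p$. Consequently,
\begin{equation}\label{eq:amgm}
\big(D+(p-1)h\big)\big(D^p-(D-h)^p\big)\ge\big(D+(p-1)h\big)D^p-(D-h)D^p=phD^p .
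\end{equation}
Multiply~\eqref{eq:chord} by $y_i^*$, sum over $i$, and apply~\eqref{eq:linear} and then~\eqref{eq:amgm}. The result is~\eqref{eq:one}.\hfill$\blacksquare$

\paragraph*{Proof of Theorem~\ref{thm:alg}}
\emph{Termination.} While $\Psi>0$, some layer is non-zero, so the chosen insertion decreases the integer $\Psi$ by at least one. For fixed $\lambda$ and $i$, consider the number of layers of $\lambda$ whose support contains $i$. This number never increases, and \textsc{Insert}$(i)$ decreases it whenever it is positive. After $s+1$ insertions of $i$ it is zero for every $\lambda$, and $i$ is not chosen again. Thus $y_i\le s+1$, and there are at most $(s+1)n$ iterations.

\emph{Feasibility.} Let $0\ne v\in V_\lambda$. Initially $v$ lies in all $s+1$ layers of $\lambda$, and at the end it lies in none. An operation \textsc{Insert}$(i)$ removes $v$ from at most one of these layers, and only if $v_i\ne0$. Hence $y(\supp v)\ge s+1$, and $B(y)$ is $s$-robust by Lemma~\ref{lem:char}.

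\emph{Running time.} Store each layer $V_\lambda[S]$ by the set $S$. We have $i\in\supp V_\lambda[S]$ if and only if $\dim V_\lambda[S\cup\{i\}]<\dim V_\lambda[S]$. By Lemma~\ref{lem:rational}, these dimensions are computable in polynomial time and agree for all roots of an irreducible factor $f$. So we keep $s+1$ sets for each distinct factor $f$ and count its term in~\eqref{eq:potential} $\deg f$ times. The integer $\Psi$ has polynomially many bits.

\emph{Ratio.} Let $M=\opt_s(A)/\kappa$. Lemma~\ref{lem:progress}, applied to an optimal $y^*$, shows that an iteration which takes the potential from $\Psi$ to $\Psi'$ has $\Psi-\Psi'\ge\max\{1,\Psi/M\}$. Therefore
\[
\int_{\Psi'}^{\Psi}\min\{1,M/x\}\,dx\ge(\Psi-\Psi')\min\{1,M/\Psi\}\ge1 .
\]
Let $\Psi_0$ be the initial potential. Summing over the iterations gives
\[
|y|\le\int_0^{\Psi_0}\min\{1,M/x\}\,dx\le M\big(1+\max\{0,\ln(\Psi_0/M)\}\big).
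\]
Initially $D_\lambda\le2b^sg_\lambda$, so $\Psi_0\le(2b^s)^p\,ng^{p-1}$. By Lemma~\ref{lem:singleton}, $M\ge(g+s)/\kappa\ge g/p$. Hence $\Psi_0/M\le p\,(2b^s)^p\,ng^{p-2}$, and this upper bound is at least one. Using $1+\ln p\le p$, we obtain
\[
|y|\le M\big(1+\ln p+p\ln2+ps\ln b+pL_p\big)\le\frac p\kappa\,(L_p+s\ln b+2)\opt_s(A),
\]
which is~\eqref{eq:ratio}.\hfill$\blacksquare$

\paragraph*{Proof of Corollary~\ref{cor:alg}}
Note that $0\le L\le\ln n$. Choose $p\in\{1,s+1\}$ with $L_p=L$, and let $b=2+\lfloor L/(s+1)\rfloor\le n+1$. The middle factor in~\eqref{eq:ratio} is at most one. Moreover, $L/(b-1)\le s+1$ and $\ln b\le b-1$. So the ratio is at most
\[
(L+s\ln b+2)+\frac{L+s\ln b+2}{b-1}\le L+s\ln b+2s+5,
\]
which gives~\eqref{eq:small}. The quantity $L_p=\ln g+(\ln n-2\ln g)/p$ is monotone in $p$. For $s\ge1$ it follows that $L\le L_2=\frac12\ln n$.

For $p=1$ and $b=2$, the bound~\eqref{eq:ratio} equals $\frac{2g}{g+s}(\ln(n/g)+s\ln2+2)$. Since $gs/(g+s)\le\min\{g,s\}$, this gives~\eqref{eq:large}.\hfill$\blacksquare$

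\paragraph*{Proof of Lemma~\ref{lem:words}}
Let $H=\lfloor\varepsilon C/(s+1)\rfloor$, so that $H\ge1$ and $H=\Omega(C)$. Put $k=\lceil m/H\rceil$, and partition $[m]$ into $\lceil m/k\rceil\le\min\{H,2m/k\}$ blocks of size at most $k$. Label the indices $c\in[C]$ by distinct binary strings of length $t=\lceil\log_2C\rceil$.

The family contains one word for each choice of the following data: a block, elements $o_0,\dots,o_s$ of that block, a list of $r$ bit positions, and distinct patterns $\pi_0,\dots,\pi_s\in\{0,1\}^r$. Repetitions are allowed among the elements and among the positions. The word has $w_c=o_j$ if the label of $c$ shows the pattern $\pi_j$ at the listed positions, and $w_c=o_0$ if it shows none of the patterns. For $s=0$ these are the constant words. The number of choices is at most
\[
\frac{2m}k\,k^{s+1}\,t^r\,2^{r(s+1)}=O\big(m(1+m/H)^s\,t^r\big),
\]
which gives the stated size and running time.

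Let $J$ and $a$ be given. Since $|J|\ge(s+1)H$, there are distinct $c_0,\dots,c_s\in J$ whose values $a_{c_j}$ lie in the same block. For each of the $r$ pairs among these indices, list a position at which their labels differ. The patterns $\pi_j$ of the indices $c_j$ at the listed positions are then distinct. The word defined by these data and by $o_j=a_{c_j}$ agrees with $a$ at $c_0,\dots,c_s$.\hfill$\blacksquare$

\paragraph*{Proof of Theorem~\ref{thm:hard}}
Suppose that such an algorithm exists. Choose rationals $\beta$ and $\varepsilon\in(0,1)$ with
\[
\alpha<\beta<\theta_s(\gamma),\qquad\alpha':=\frac{\alpha(1+\varepsilon)}{\beta(1-\varepsilon)}<1 .
\]
Take a set cover instance of size $m$ and optimum $\tau$. By duplicating elements and sets, we may assume that the universe is $[m]$ and that it is covered by the sets $T_1,\dots,T_m$. We may also assume that $m$ is large and $\tau\ge1/\varepsilon$, since otherwise exhaustive search finds an optimal cover in polynomial time. We will find a cover of size at most $(\alpha'+o(1))\tau\ln m$ in polynomial time. By Proposition~\ref{prop:sc}, this implies $\mathrm P=\mathrm{NP}$.

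\emph{The case $\gamma=0$.} For each $j\in[m]$, let $U_j\subseteq\mathbb C^m$ be spanned by the indicator of $\{i:j\in T_i\}$. Lemma~\ref{lem:real} with $n=2m+1$ gives a simple matrix $A$. Taking each set of an optimal cover $s+1$ times shows that $\opt_s(A)\le(s+1)(\tau+1)$. The support of any $z$ that protects all $U_j$ is a cover. So the algorithm yields a cover of size at most $\alpha(s+1)(1+\varepsilon)\tau\ln(2m+1)$. This suffices, because $s+1=1/\theta_s(0)<1/\beta$.

\emph{Construction for $\gamma>0$.} Put $n=\lceil m^{1/\beta}\rceil$, $g=\lfloor n^\gamma\rfloor$ and $C=g+s$. Take $\mathcal W\subseteq[m]^C$ from Lemma~\ref{lem:words}. We use coordinates $(c,i)\in[C]\times[m]$, where $(c,i)$ stands for the set $T_i$ in copy $c$. For $w\in\mathcal W$ and a complex polynomial $f$ of degree less than $g$, define
\[
v^{w,f}_{c,i}=\begin{cases}f(c)&\text{if }w_c\in T_i,\\0&\text{otherwise,}\end{cases}
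\qquad\qquad U_w=\{v^{w,f}:\deg f<g\}.
\]
A non-zero $f$ is non-zero at $C-(g-1)=s+1$ or more points of $[C]$, and each $w_c$ belongs to some set. Hence $\dim U_w=g$. The monomials give an integer basis of polynomial size.

Since $m\le n^\beta$, and $g$ and $C$ are $\Theta(n^\gamma)$, the dimension required by Lemma~\ref{lem:real} is
\[
1+Cm+g|\mathcal W|=O\Big(\big(n^{\gamma+\beta}+n^{(s+1)\beta-(s-1)\gamma}\big)\log^rn\Big).
\]
Both exponents are less than one, because $\beta<\theta_s(\gamma)$. For large $m$, Lemma~\ref{lem:real} therefore yields a diagonalizable $A\in\mathbb Q^{n\times n}$ whose largest geometric multiplicity is exactly $g=\lfloor n^\gamma\rfloor$.

\emph{Upper bound on the optimum.} Let $I$ index an optimal cover, and let $z$ be the indicator of $[C]\times I$. For $f\ne0$, each copy $c$ with $f(c)\ne0$ contributes at least one to $z(\supp v^{w,f})$. There are at least $s+1$ such copies, so $z$ protects every $U_w$. Thus
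\[
\opt_s(A)\le C\tau+s+1\le C(\tau+1)\le(1+\varepsilon)C\tau .
\]

\emph{Recovering a cover.} The algorithm and Lemma~\ref{lem:real}(iii) give a vector $z$ that protects every $U_w$ and has $|z|\le\alpha(1+\varepsilon)C\tau\ln n$. Let $I_c=\{i:z_{c,i}>0\}$, and let $J$ be the set of copies $c$ for which $I_c$ is not a cover. For $c\in J$, choose an element $a_c\notin\bigcup_{i\in I_c}T_i$.

Suppose that $|J|\ge\varepsilon C$. Then some $w\in\mathcal W$ agrees with $a$ on a set $J'\subseteq J$ of size $s+1$. The polynomial $f(\zeta)=\prod_{c\in[C]\setminus J'}(\zeta-c)$ has degree $g-1$. So $v^{w,f}$ is a non-zero vector of $U_w$, with support $\{(c,i):c\in J',\ a_c\in T_i\}$. By the choice of the $a_c$, the vector $z$ vanishes on this support. This contradicts the fact that $z$ protects $U_w$.

Hence more than $(1-\varepsilon)C$ of the sets $I_c$ are covers. The smallest of them has size at most
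\[
\frac{|z|}{(1-\varepsilon)C}\le\frac{\alpha(1+\varepsilon)}{1-\varepsilon}\,\tau\ln n=(\alpha'+o(1))\,\tau\ln m .
\]
\hfill$\blacksquare$

\paragraph*{Proof of Theorem~\ref{thm:main}}
For fixed $s$, the bound~\eqref{eq:small} is $L+O(\log\log n)$. We have $L\le\frac12\ln n$ for $s\ge1$, and $L=\theta_s(\gamma)\ln n+O(1)$ for $g=\lfloor n^\gamma\rfloor$. This gives both upper bounds. The lower bound in (ii) is Theorem~\ref{thm:hard}. The lower bound in (i) is its case $\gamma=\frac12$, since $\theta_s(\frac12)=\frac12$.\hfill$\blacksquare$

\paragraph*{Proof of Theorem~\ref{thm:large}}
Fix a rational $0<\eta<\varepsilon$, and take an instance $(U,R)$ of the problem in Proposition~\ref{prop:hs}. We may assume that $U\ne\{0\}$ and $N^{1-\eta}R<N$, since otherwise the answer is immediate. Put $s=\lfloor N^{1-\eta}R\rfloor<N$. Let $U_1,\dots,U_N$ be the images of $U$ under the $N$ cyclic shifts of the coordinates. Apply Lemma~\ref{lem:real} with $n=1+N+N^2$. The resulting matrix has $g\le N$.

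If $d(U)>N^{1-\eta}R$, then $d(U)\ge s+1$. The vector of ones protects every $U_j$, and so $\opt_s(A)\le2N$.

If $d(U)\le R$, take $0\ne v\in U$ with $\|v\|_0\le R$. Each coordinate lies in the supports of at most $R$ of the $N$ shifts of $v$. Adding the $N$ corresponding constraints shows that every protecting $z$ has $R|z|\ge N(s+1)$. So $\opt_s(A)>N^{2-\eta}$.

On these instances, $n^{1/2-\varepsilon}+(g+s)^{1-\varepsilon}=O(N^{1-\varepsilon})=o(N^{1-\eta})$. An algorithm with the stated ratio would therefore distinguish the two cases for all large $N$. Instances with bounded $N$ can be solved by enumerating supports.\hfill$\blacksquare$

\paragraph*{Proof of Lemma~\ref{lem:rational}}
The roots $\lambda_1,\dots,\lambda_r$ of $f$ are distinct. Hence $v^\intercal f(A)=0$ if and only if $v=\sum_jv^j$ with $v^j\in V_{\lambda_j}$. For such a vector,
\[
v^\intercal A^tE_S=\sum_j\lambda_j^t\,(v^j)^\intercal E_S .
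\]
The Vandermonde matrix of the roots is invertible, so these expressions vanish for $t=0,\dots,r-1$ if and only if $(v^j)^\intercal E_S=0$ for all $j$. The left kernel of the matrix in the statement is therefore $\bigoplus_jV_{\lambda_j}[S]$.

Finally, $\dim V_{\lambda_j}[S]=n-\rank[A-\lambda_jI_n\ \ E_S]$. This number does not depend on $j$, because the field isomorphism $\mathbb Q(\lambda_1)\to\mathbb Q(\lambda_j)$ that sends $\lambda_1$ to $\lambda_j$ preserves ranks.\hfill$\blacksquare$

\end{document}
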